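\documentclass[preprint,authoryear,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\def\x{{\bm x}}
\def\X{{\mathcal{X}}}
\def\D{{\mathcal{D}}}

\begin{document}

\begin{frontmatter}

\title{On the Consistency of AUC Pairwise Optimization:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
AUC (area under ROC curve) measures how often a score function puts a positive instance above a negative one, and it is usually optimized through a convex pairwise surrogate loss. A theorem of Gao and Zhou justifies this practice: every convex, differentiable and non-increasing loss $\phi$ with $\phi'(0)<0$ is consistent with AUC.

We give a short and elementary proof of this theorem for arbitrary distributions. For any score function we write down one explicit correction, which raises the instances ranked too low and lowers those ranked too high. The corrected function cannot beat the optimal surrogate risk, and this inequality gives the theorem. The proof needs no risk minimizer, stationarity equation or gap argument. For losses bounded from below, it also shows that consistency is uniform over all distributions.
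\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

AUC is a standard criterion for bipartite ranking and for learning with imbalanced classes. Since it is an average of indicator functions, algorithms commonly minimize a convex function of the score difference between a positive and a negative instance instead. RankBoost, for example, uses the exponential loss \citep{FISS2003}.

Such a surrogate is called consistent if approaching its optimal risk forces the AUC to approach its best value. The main result of \citet[Theorem~2]{GZ2012} is a sufficient condition for consistency that covers most smooth losses in use. The difficulty is that all score differences come from one function, so the risk cannot be minimized one pair at a time. This paper shows that the risk need not be minimized at all.

\subsection{Our Contribution}

The argument of Gao and Zhou has three stages. It takes a minimizer of the surrogate risk. It then derives stationarity equations at two instances and combines them, to exclude first ties and then inversions. Finally, it passes from minimizers to minimizing sequences by asserting a positive gap in surrogate risk. On a general instance space each stage needs further justification: a minimizer may not exist, single instances may have probability zero, and the gap may vanish (Example~\ref{ex:gap}).

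We replace the three stages by one comparison, between a given score function $f$ and a convex combination of $f$ with an explicit bounded function. The tools are Fubini's theorem for bounded functions, the inequality $E[r^2]\geq (E[r])^2$, and basic facts on the tangents of a convex function of one variable. We assume nothing about the instance space, the noise, the range of the scores or the growth of the loss. A distribution-free regret bound follows from the same comparison.

\subsection{Related Work}

In binary classification, consistency can be decided one instance at a time \citep{Zhang2004a,BJM2006}. \citet{CLV2008} carried this theory over to ranking rules defined on pairs. The formula for the excess ranking risk in Eqn.~\eqref{eq:regret} below is known from their work.

For score functions, \citet{UL2017}, in work first circulated in 2011, showed that minimizers of suitable convex pairwise risks order instances as the likelihood ratio does. \citet{GZ2012} gave a simpler argument and stated the theorem for minimizing sequences, which is the form proved here. \citet{YXBCH2021} gave a multiclass version for scores in $[0,1]$. Special losses admit a more explicit analysis, through proper losses \citep{MW2016} or under the condition $\phi'(t)/\phi'(-t)=e^{-\nu t}$ \citep{MMZ2024}, but these families do not exhaust the class considered here.

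Our proof keeps one idea of \citet[proof of Lemma~6]{GZ2012}: the monotonicity of $\phi'$ allows one to compare the derivatives of the risk at two wrongly ordered instances. A similar comparison appears in the multi-class analysis of \citet{Zhang2004b}. We make it quantitative and average it over all wrongly ordered pairs, for an arbitrary score function. Moving by a convex combination towards a bounded direction is familiar from the method of \citet{FW1956}.

\subsection{Organization}

Section~\ref{sec:pre} fixes notation. Sections~\ref{sec:con} and~\ref{sec:bounds} state the theorem and the regret bound. Their proofs are in Section~\ref{sec:pf}, and closing remarks are in Section~\ref{sec:end}.

\section{Preliminaries}\label{sec:pre}

Let $\D$ be a distribution on $\X\times\{+1,-1\}$, where $\X$ is any measurable space. Put $\eta(\x)=\Pr[y=+1\mid\x]$ and $p=\Pr[y=+1]\in(0,1)$. Throughout, $\x$ and $\x'$ are independent draws from the marginal distribution on $\X$, and we abbreviate $\eta=\eta(\x)$ and $\eta'=\eta(\x')$. The average of a function $F$ over a positive instance and an independent negative instance is
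\[
E_\pm[F]=\frac{E[\eta(1-\eta')F(\x,\x')]}{p(1-p)}.
\]
A score function is a measurable map $f\colon\X\to\mathbb{R}$. With $I[\cdot]$ denoting the indicator, its ranking loss is $\ell(\x,\x')=I[f(\x)<f(\x')]+\frac12 I[f(\x)=f(\x')]$. Its ranking risk and its $\phi$-risk are
\[
R(f)=1-\mathrm{AUC}(f)=E_\pm[\ell]
\quad\text{and}\quad
R_\phi(f)=E_\pm[\phi(f(\x)-f(\x'))],
\]
where $R_\phi(f)=+\infty$ if the positive part of the integrand is not integrable. Let $R^*$ and $R^*_\phi$ be the infima of these risks over all score functions. Constant functions show that $R_\phi^*\leq\phi(0)$.

We will use the standard identity
\begin{equation}\label{eq:regret}
p(1-p)\,(R(f)-R^*)=E[(\eta-\eta')_+\,\ell(\x,\x')].
\end{equation}
To check it, write $\eta(1-\eta')=m+(\eta-\eta')_+$ with $m=\min(\eta,\eta')-\eta\eta'$. Since $m$ is symmetric and $\ell(\x,\x')+\ell(\x',\x)=1$, the term $E[m\ell]=E[m]/2$ does not depend on $f$. The other term is non-negative and vanishes for $f=\eta$.

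\section{AUC Consistency}\label{sec:con}

We use the notion of consistency of \citet{GZ2012}.

\begin{definition}\label{def:con}
A loss $\phi$ is consistent with AUC if, for every distribution $\D$ and every sequence of score functions $f_n$,
\[
R_\phi(f_n)\to R_\phi^*\quad\text{implies}\quad R(f_n)\to R^*.
\]
\end{definition}

Convergence is meant in $\mathbb{R}$, that is, $R_\phi(f_n)-R_\phi^*\to0$, which is how their proof uses it. The premise thus includes that $R_\phi^*$ is finite. This is automatic when $\phi$ is bounded from below, and Example~\ref{ex:inf} shows that the limit $-\infty$ cannot be admitted.

\subsection{Sufficient Condition for AUC Consistency}

The following is Theorem~2 of \citet{GZ2012}. Our proof is in Section~\ref{pf:main}.

\begin{theorem}\label{thm:main}
Let $\phi\colon\mathbb{R}\to\mathbb{R}$ be convex, differentiable and non-increasing, with $\phi'(0)<0$. Then $\phi$ is consistent with AUC.
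\end{theorem}

The theorem covers the exponential loss $e^{-t}$, the logistic loss $\ln(1+e^{-t})$ and the $q$-norm hinge loss $(\max(0,1-t))^q$ with $q>1$. It also covers the distance-weighted and general hinge losses considered by Gao and Zhou.

\subsection{Two Examples}

Neither example is needed for the proof. The first explains why we avoid a gap argument. Lemma~6 of \citet{GZ2012} asserts that $\inf\{R_\phi(f)\colon R(f)>R^*\}>R_\phi^*$, and this can fail on an infinite instance space.

\begin{example}\label{ex:gap}
Let $x$ be uniform on $[1/3,2/3]$, with $\eta(x)=x$ and $\phi(t)=e^{-t}$. The function $f^*=\frac12\ln\frac{\eta}{1-\eta}$ minimizes $R_\phi$, because $\alpha=f^*(x)-f^*(x')$ minimizes $\eta(1-\eta')e^{-\alpha}+\eta'(1-\eta)e^{\alpha}$ for every pair. The functions $f_n(x)=f^*(\max(x,1/3+1/n))$, $n\geq4$, converge uniformly to the bounded function $f^*$, so $R_\phi(f_n)\to R_\phi^*$. Each $f_n$ is constant on an interval, so $R(f_n)>R^*$ by Eqn.~\eqref{eq:regret}. Hence the gap is zero.
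\end{example}

The second shows that, if the limit $-\infty$ were admitted in Definition~\ref{def:con}, the theorem would fail for every loss that is unbounded from below.

\begin{example}\label{ex:inf}
Let $\phi$ be non-increasing and unbounded from below, e.g., $\phi(t)=-t$. Take three equally likely instances with $\eta=0,1/2,1$, and let $f_n$ give them the scores $0,0,n$. Then $R_\phi(f_n)=\frac13\phi(0)+\frac23\phi(n)\to-\infty=R_\phi^*$, while $R(f_n)-R^*=1/9$ for all $n\geq1$.
\end{example}

\section{Regret Bounds}\label{sec:bounds}

The proof of Theorem~\ref{thm:main} ends in a bound for a single score function, Eqn.~\eqref{eq:bound}. It has the following consequence, proved in Section~\ref{pf:uniform}.

\begin{corollary}\label{cor:uniform}
Let $\phi$ be as in Theorem~\ref{thm:main} and bounded from below. For every $\gamma>0$ there is $\delta>0$, depending only on $\phi$ and $\gamma$, such that for all distributions and all score functions,
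\[
R_\phi(f)-R_\phi^*\leq\delta\quad\text{implies}\quad R(f)-R^*\leq\gamma.
\]
\end{corollary}

\section{Proofs}\label{sec:pf}

\subsection{Proof of Theorem~\ref{thm:main}}\label{pf:main}

Call $v\colon\mathbb{R}\to[0,\infty)$ a \emph{weight} if it is bounded and non-increasing. A weight will stand in for $-\phi'$. The first lemma gives the direction in which to correct a score function.

\begin{lemma}\label{lem:dir}
For every score function $f$ there is a measurable $h\colon\X\to[-1,1]$ such that, for every weight $v$,
\[
E_\pm\big[v(f(\x)-f(\x'))\,(h(\x)-h(\x'))\big]\geq p(1-p)\,v(0)\,(R(f)-R^*)^2 .
\]
\end{lemma}

\begin{proof}
Let $M$ mark the wrongly ordered pairs, and let $h$ count them with signs:
\[
M(\x,\x')=I[\eta>\eta',\ f(\x)\leq f(\x')],\qquad
h(\x)=E_{\x'}[M(\x,\x')-M(\x',\x)].
\]
Put $G=\eta A-(1-\eta)B$, where
\[
A(\x)=E_{\x'}[(1-\eta')\,v(f(\x)-f(\x'))],\qquad
B(\x)=E_{\x'}[\eta'\,v(f(\x')-f(\x))].
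\]
By Fubini's theorem, $p(1-p)$ times the left side of the claim equals
\[
E[h(\x)G(\x)]=E[M(\x,\x')\,(G(\x)-G(\x'))].
\]
When $M(\x,\x')=1$, the monotonicity of $v$ gives $A(\x)\geq A(\x')$ and $0\leq B(\x)\leq B(\x')$, so
\[
G(\x)-G(\x')\geq(\eta-\eta')A(\x).
\]
For such pairs we also have $(1-\eta')\,v(f(\x)-f(\x'))\geq(\eta-\eta')\,v(0)$. Hence $A\geq v(0)\,r$, where $r(\x)=E_{\x'}[(\eta-\eta')M(\x,\x')]\geq0$. Therefore
\[
E[hG]\geq E[rA]\geq v(0)\,E[r^2]\geq v(0)\,(E[r])^2,
\]
and $E[r]\geq p(1-p)(R(f)-R^*)$ by Eqn.~\eqref{eq:regret}.
\end{proof}

The second lemma gives the step size. It concerns $\phi$ alone.

\begin{lemma}\label{lem:step}
Let $\phi$ be as in Theorem~\ref{thm:main}. For every $K>0$ there are $\epsilon\in(0,1)$ and a weight $v$ with $v(0)=|\phi'(0)|$ such that, for all $t\in\mathbb{R}$ and $|z|\leq K$,
\[
\phi((1-\epsilon)t+\epsilon z)\leq(1-\epsilon)\phi(t)+\epsilon\big(\phi(0)+1-v(t)z\big).
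\]
\end{lemma}

\begin{proof}
A differentiable convex function has a continuous derivative, so $w(s)=-\phi'(\max(s,-K))$ is a continuous weight. Being bounded and monotone, it is uniformly continuous. Choose $\epsilon\in(0,1)$ so that $w$ varies by at most $1/K$ on intervals of length $\epsilon K$, and set $v(t)=w((1-\epsilon)t)$.

Let $s=(1-\epsilon)t+\epsilon z$ and $c=\max(s,-K)$. Write $T_a$ for the tangent line to $\phi$ at $a$, so that $T_a\leq\phi$. Then
\[
\phi(s)=(1-\epsilon)T_s(t)+\epsilon T_s(z)\leq(1-\epsilon)\phi(t)+\epsilon T_s(z).
\]
If $s<-K$, then $T_s(-K)\leq\phi(-K)=T_c(-K)$, and the slope of $T_s$ is at most that of $T_c$. Otherwise $T_s=T_c$. As $z\geq-K$, it follows that
\[
T_s(z)\leq T_c(z)=T_c(0)-w(s)z\leq\phi(0)+1-v(t)z,
\]
where the last step uses $|w(s)-v(t)|\leq1/K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that $R_\phi^*$ and $R_\phi(f)$ are finite, and fix $K>0$. Take $h$ from Lemma~\ref{lem:dir} and $\epsilon,v$ from Lemma~\ref{lem:step}, and correct $f$ to
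\[
g=(1-\epsilon)f+\epsilon Kh/2 .
\]
Apply Lemma~\ref{lem:step} with $t=f(\x)-f(\x')$ and $z=K(h(\x)-h(\x'))/2$, take $E_\pm$, and use Lemma~\ref{lem:dir}. With $\kappa=p(1-p)|\phi'(0)|/2>0$, this gives
\[
R_\phi^*\leq R_\phi(g)\leq(1-\epsilon)R_\phi(f)+\epsilon\big(\phi(0)+1-\kappa K(R(f)-R^*)^2\big),
\]
and hence
\begin{equation}\label{eq:bound}
\kappa K\,(R(f)-R^*)^2\leq\phi(0)+1-R_\phi^*+\frac{R_\phi(f)-R_\phi^*}{\epsilon}.
\end{equation}
Here $\epsilon$ depends only on $\phi$ and $K$. Thus $R_\phi(f_n)\to R_\phi^*$ implies
\[
\limsup_{n\to\infty}\,(R(f_n)-R^*)^2\leq\frac{\phi(0)+1-R_\phi^*}{\kappa K}.
\]
Letting $K\to\infty$ gives $R(f_n)\to R^*$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:uniform}}\label{pf:uniform}

Both risks depend on $\D$ only through the two class-conditional distributions. We may therefore take $p=1/2$, so that $\kappa=|\phi'(0)|/8$. Set $K=(\phi(0)+2-\inf\phi)/(\kappa\gamma^2)$, and let $\delta$ be the corresponding $\epsilon$ of Lemma~\ref{lem:step}. If $R_\phi(f)-R_\phi^*\leq\delta$, then, as $R_\phi^*\geq\inf\phi$, the right side of Eqn.~\eqref{eq:bound} is at most $\kappa K\gamma^2$. Hence $R(f)-R^*\leq\gamma$. \qed

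\section{Conclusion and Open Problems}\label{sec:end}

The consistency theorem of Gao and Zhou follows from a single explicit correction of the score function. Each hypothesis has a visible role. Convexity and monotonicity make the truncated $-\phi'$ a weight, differentiability makes this weight continuous, and $\phi'(0)<0$ makes $\kappa$ positive.

Two questions are not settled here. We have not sought the best dependence of $\delta$ on $\gamma$ in Corollary~\ref{cor:uniform}. Also, Lemma~\ref{lem:dir} requires $v\geq0$, so it does not apply to non-monotone losses such as the least square loss. It would be interesting to know which of those admit an equally short argument.

\end{document}
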